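# Almost periodic systems of generalized equilibrium problems and a negative answer to Haraux's problem in dimension three

Claude

*Autonomous unpublished manuscript*

**Abstract.** A system of generalized equilibrium problems asks for a 2-periodic solution of a recursion $x_{n+1}=G_nx_n$ with nonexpansive mappings $G_n$ in a real Hilbert space. We consider mappings that are almost periodic in $n$, uniformly on bounded sets. We prove that one bounded trajectory forces an almost periodic solution, without compactness or weak continuity. If the mappings are also uniformly averaged on the whole space, every trajectory is weakly asymptotic to such a solution. In that case a hybrid steepest-descent rule with slowly varying, vanishing, nonsummable steps tracks in norm the solution selected by a strongly monotone Lipschitzian variational inequality.

Our principal result concerns the continuous-time limit. We construct a $C^\infty$ monotone Lipschitzian operator $A$ on $\mathbb R^3$ and a $C^\infty$ almost periodic function $f$ such that all solutions of $u'+Au=f(t)$ are bounded, while none starting in a certain open ball is asymptotically almost periodic. This answers a question of Haraux in the negative, in the least possible dimension.

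## 1. Introduction

Throughout, $H$ is a real Hilbert space, $C$ is a nonempty closed convex subset of it, and $\operatorname{Fix}(S)$ is the fixed-point set of a mapping $S$. Every bifunction $\Theta:C\times C\to\mathbb R$ is assumed to satisfy the usual conditions:

- (H1) $\Theta(v,v)=0$;
- (H2) $\Theta(v,w)+\Theta(w,v)\le0$;
- (H3) $\limsup_{\lambda\downarrow0}\Theta((1-\lambda)v+\lambda u,w)\le\Theta(v,w)$;
- (H4) $\Theta(v,\cdot)$ is convex and lower semicontinuous.

**Lemma 1.1** ([3, 8]). *For $\mu>0$ and $u\in H$, exactly one point $v=T_\mu^\Theta u\in C$ satisfies*
$$\Theta(v,w)+\tfrac1\mu\langle w-v,v-u\rangle\ge0\qquad\forall w\in C.$$
*The mapping $T_\mu^\Theta$ is firmly nonexpansive.*

Given bifunctions $\Theta_n$, inverse-strongly monotone mappings $B_n:H\to H$ and numbers $\mu_n>0$, consider the problem of finding $(x_n)_{n\in\mathbb Z}\subset C$ with
$$\Theta_n(x_{n+1},w)+\langle B_nx_n,w-x_{n+1}\rangle+\tfrac1{\mu_n}\langle x_{n+1}-x_n,w-x_{n+1}\rangle\ge0\qquad\forall w\in C,\ n\in\mathbb Z.\tag{1}$$
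With $G_n=T_{\mu_n}^{\Theta_n}(I-\mu_nB_n)$, Lemma 1.1 turns (1) into
$$x_{n+1}=G_nx_n.\tag{2}$$

For data and unknowns of period two, (1) is the system of generalized equilibrium problems (SGEP) studied by Ceng and Yao [7] in 2010. In 2024, Ceng et al. [6] gave strongly convergent algorithms for a hierarchical variational inequality (HVI) constrained by an SGEP and several other problems. Both papers replace the system by the fixed-point problem for the composition over one period. If the data contain two incommensurable rhythms, or are more generally almost periodic, no such composition exists. Two questions then arise. Is there a solution that is almost periodic like the data? Does every trajectory settle into such a solution?

Both questions are classical in continuous time. For $C=H$, $\Theta_n(v,w)=\langle Av,w-v\rangle$, $B_n\equiv-f(n\mu)$ and $\mu_n=\mu$, system (1) is the implicit Euler scheme for
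$$u'(t)+Au(t)\ni f(t).\tag{3}$$
The existence of periodic solutions goes back to Browder [5]. For almost periodic contractive processes, Zhikov [18] and Ishii [15] obtained an almost periodic solution from a precompact trajectory. Zhikov also treated weakly compact trajectories under a weak continuity hypothesis; see also [16]. The second question is the following problem, which Haraux raised in the late 1970s and restated in [14, Section 2].

**Haraux's problem.** *Let $A$ be maximal monotone on $H$, let $f$ be almost periodic, and let $u$ be a solution of (3) on $[0,\infty)$ with precompact range. Must $u$ be asymptotically almost periodic?*

The answer is affirmative for constant $f$ by Dafermos and Slemrod [9], and for periodic $f$ by Haraux [12]. It is also affirmative for linear operators and subdifferentials (see [14]). In 1987, Haraux [13] proved it for $\dim H\le2$. In [14] the problem is recorded as open even for $H=\mathbb R^3$ and even for $A$ of class $C^1$, and we know of no later solution. The known counterexample for general processes [12] is a planar rotation with time-dependent speed, which is not of the form (3).

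We prove three results.

1. For nonexpansive mappings that are almost periodic uniformly on bounded sets, a bounded trajectory of (2) yields an almost periodic solution. The same holds for (3) with $A$ maximal monotone and $f$ almost periodic (Theorem 3.1 and Corollary 3.2).
2. If those mappings are also uniformly averaged on $H$, all trajectories are weakly asymptotic to almost periodic solutions. A strongly monotone Lipschitzian HVI over these solutions is solved in norm by a rule of Yamada's type [17] with slowly varying steps (Theorem 3.5).
3. Haraux's problem has a negative answer whenever $\dim H\ge3$, even for smooth $f$ and smooth Lipschitzian $A$ (Theorem 4.1). With [13], this determines exactly the dimensions in which the answer is affirmative.

The proof of the first result applies the minimax principle of Favard and Amerio [1, 10] to approximate trajectories, using a midpoint argument like Goebel's [11]. The third uses two classical phenomena: the rotation produced by parallel transport around a loop, and the irregular growth of sums of an almost periodic sequence. The main difficulty is to produce them with one time-independent monotone operator.

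Section 2 collects the tools. Section 3 proves the positive results. Section 4, whose construction is independent of them, gives the example in $\mathbb R^3$.

## 2. Preliminaries

Let $(v_n)_{n\in\mathbb Z}$ be a sequence in a Banach space. An integer $\tau$ is an *$\varepsilon$-period* if $\sup_n\|v_{n+\tau}-v_n\|\le\varepsilon$. The sequence is *almost periodic* if, for each $\varepsilon>0$, every sufficiently long interval contains an $\varepsilon$-period. Continuous almost periodic functions on $\mathbb R$ are defined in the same way. A function $u$ on $[0,\infty)$ is *asymptotically almost periodic* if $u(t)-z(t)\to0$ for some almost periodic $z$, and likewise for sequences.

**Definition 2.1.** A sequence $(G_n)_{n\in\mathbb Z}$ of nonexpansive self-mappings of $D\subset H$ is *almost periodic* if its restriction to each bounded subset of $D$ is almost periodic in the supremum norm. A *solution* of (2) is indexed by $\mathbb Z$, and a *trajectory* is indexed by $n\ge0$.

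**Lemma 2.2** (see [1, 16]).

(a) *A bounded sequence, or a bounded continuous function, is almost periodic if and only if its translates are totally bounded in the supremum norm.*

(b) *Almost periodic sequences are bounded. Finitely many of them form an almost periodic sequence in the product space.*

(c) *If $(v_n)$ is almost periodic, then $L^{-1}\sum_{i=1}^Lv_{n+i}$ converges as $L\to\infty$, uniformly in $n$, to a mean $\mathfrak M(v_n)$ independent of $n$.*

(d) *A uniform limit of continuous periodic functions is almost periodic.*

**Lemma 2.3** (see [2]).

(a) *If $R:H\to H$ is nonexpansive, $d_k\rightharpoonup d$ and $Rd_k-d_k\to0$, then $Rd=d$.*

(b) *Let $K\ne\emptyset$. If $\|e_n-d\|$ is nonincreasing for every $d\in K$ and all weak cluster points of $(e_n)$ lie in $K$, then $(e_n)$ converges weakly to a point of $K$.*

(c) *A variational inequality with a strongly monotone Lipschitzian operator on a nonempty closed convex set has exactly one solution.*

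For nonexpansive $G$, the parallelogram law gives
$$\Big\|G\Big(\frac{x+y}2\Big)-\frac{Gx+Gy}2\Big\|^2\le\frac14\big(\|x-y\|^2-\|Gx-Gy\|^2\big).\tag{4}$$

Solutions of (3) are weak solutions in the sense of [4, Chapter III]. For maximal monotone $A$ and continuous $f$, exactly one starts from each point of the closed convex set $\overline{D(A)}$, and it remains in that set. Solutions $u,v$ with forcing terms $f,g$ satisfy
$$\|u(t)-v(t)\|\le\|u(0)-v(0)\|+\int_0^t\|f-g\|.\tag{5}$$
For Lipschitzian $A$ they are the classical solutions.

## 3. Main results for almost periodic systems

We use the following conditions.

- **(r1)** $D\subset H$ is nonempty, closed and convex, and $(G_n)$ is an almost periodic sequence of nonexpansive self-mappings of $D$.
- **(r2)** Some trajectory of (2) is bounded.
- **(r3)** $D=H$, and the $G_n$ are uniformly averaged: for some $c>0$ and all $n,x,y$,
$$\|G_nx-G_ny\|^2\le\|x-y\|^2-c\|(x-G_nx)-(y-G_ny)\|^2.$$
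- **(r4)** $V:H\to H$ is Lipschitzian and $\eta$-strongly monotone. The numbers $\alpha_n>0$ satisfy $\alpha_n\to0$, $\sum\alpha_n=\infty$ and $\alpha_{n+1}/\alpha_n\to1$.

Let $\Omega$ be the set of almost periodic solutions of (2).

**Theorem 3.1.** *Under (r1), $\Omega\ne\emptyset$ if and only if (r2) holds.*

*Proof.* Necessity is clear. Assume (r2). An *$\varepsilon$-chain* is a sequence in $D$, indexed by a finite interval of integers, with $\|x_{n+1}-G_nx_n\|\le\varepsilon$ at every step.

Let $\rho$ be the infimum of the radii $r$ such that, for every $\varepsilon>0$, the ball $\{\|x\|\le r\}$ contains arbitrarily long $\varepsilon$-chains. By (r2), $\rho<\infty$. Call a chain *$k$-admissible at $m$* if it is a $1/k$-chain on $[m-k,m+k]$ and its terms have norm at most $\rho+1/k$.

**Step 1.** We show that $k$-admissible chains at $0$ exist.

Take a $1/(2k)$-chain in the ball of radius $\rho+1/k$. If it is long enough, its index interval contains $[\tau-k,\tau+k]$ for some $1/(2k)$-period $\tau$ of $(G_n)$ on that ball. Then $(x_{n+\tau})_{|n|\le k}$ is $k$-admissible at $0$.

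**Step 2.** We show that
$$\Delta_k:=\sup\{\|x_m-y_m\|:\ m\in\mathbb Z,\ x,y\text{ are $k$-admissible at }m\}\longrightarrow0.$$

A chain that is $k$-admissible at $m$ restricts to one that is $l$-admissible at $n$ whenever $l+|n-m|\le k$. Hence $\Delta_k$ decreases to some $\Delta\le2\rho$.

Fix $L\ge1$. For each $k>L$, choose $m$ and chains $x,y$ that are $k$-admissible at $m$ with $\|x_m-y_m\|\ge\Delta-1/k$. Their distance grows by at most $2/k$ in one step. Therefore
$$\Delta-\frac{2L+1}k\le\|x_n-y_n\|\le\Delta_{k-L}\qquad(m-L\le n\le m).$$
As $k\to\infty$, both $\|x_n-y_n\|$ and $\|G_nx_n-G_ny_n\|$ thus tend to $\Delta$, uniformly for $m-L\le n<m$. By (4), the midpoints $w_n=(x_n+y_n)/2$ form an $o(1)$-chain on $[m-L,m]$. The parallelogram law gives
$$\|w_n\|^2\le\rho^2-\Delta^2/4+o(1).$$
If $\Delta>0$, then, since $L$ was arbitrary, the ball of radius $(\rho^2-\Delta^2/8)^{1/2}<\rho$ contains arbitrarily long $\varepsilon$-chains for every $\varepsilon$. This contradicts the definition of $\rho$.

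**Step 3.** We construct the solution.

Let $x^k$ be $k$-admissible at $0$. For $l\ge k>|n|$ we have $\|x_n^k-x_n^l\|\le\Delta_{k-|n|}$. Thus $z_n=\lim_kx_n^k$ exists, $z_{n+1}=G_nz_n$, and $\|z_n\|\le\rho$.

Let $\tau$ be a $1/k$-period of $(G_n)$ on the ball of radius $\rho$. Then both $(z_n)$ and $(z_{n+\tau})$ restrict to $k$-admissible chains at every $m$. So $\tau$ is a $\Delta_k$-period of $z$, and $z\in\Omega$. ∎

**Corollary 3.2.** *Let $A$ be maximal monotone on $H$ and let $f$ be almost periodic. If (3) has a bounded solution on $[0,\infty)$, then it has an almost periodic solution on $\mathbb R$.*

*Proof.* Let $D=\overline{D(A)}$, and let $G_n$ be the solution operator from time $n$ to time $n+1$. By Lemma 2.2(a), the sequence $n\mapsto f(n+\cdot)$ is almost periodic in $C([0,1];H)$. So (5) gives (r1).

Theorem 3.1 provides a solution $u$ on $\mathbb R$ for which $(u(n))$ is almost periodic. By (5), every common $\varepsilon$-period of these two sequences is a $2\varepsilon$-period of $u$. Now apply Lemma 2.2(b). ∎

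**Lemma 3.3.** *Assume (r1)–(r3), fix $z\in\Omega$, and put*
$$R_nd=G_n(z_n+d)-z_{n+1},\qquad K=\bigcap_{n\in\mathbb Z}\operatorname{Fix}(R_n).$$

(a) *$K$ is closed and convex, $0\in K$, and $\Omega=\{(z_n+d)_n:d\in K\}$.*

(b) *Let $(d_k)$ be bounded and let $n_k\in\mathbb Z$. If $R_{n_k+i}d_k-d_k\to0$ for every $i\ge0$, then all weak cluster points of $(d_k)$ lie in $K$.*

*Proof.* (a) Each $R_n$ is nonexpansive and fixes $0$, and $(z_n+d)$ solves (2) exactly when $d\in K$. If $y\in\Omega$, then $\|y_n-z_n\|$ is almost periodic and nonincreasing, hence constant. By (r3), $y_{n+1}-z_{n+1}=y_n-z_n$.

(b) By Lemma 2.2(b), the sequence $(R_n)$ is almost periodic. Fix $m\in\mathbb Z$ and $\varepsilon>0$. There is $\ell$ such that, for each $k$, some $0\le i_k<\ell$ makes $n_k+i_k-m$ an $\varepsilon$-period of $(R_n)$ on a ball containing all $d_k$. Hence $\limsup_k\|R_md_k-d_k\|\le\varepsilon$. Let $\varepsilon\downarrow0$ and apply Lemma 2.3(a). ∎

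The HVI over $\Omega$ is to find $x^*\in\Omega$ with
$$\mathfrak M\big(\langle Vx_n^*,y_n-x_n^*\rangle\big)\ge0\qquad\forall y\in\Omega.\tag{6}$$

**Algorithm 3.4.** Choose any $x_0\in H$ and compute
$$x_{n+1}=(I-\alpha_nV)G_nx_n,\qquad n\ge0.$$

**Theorem 3.5.** *Assume (r1)–(r3).*

(i) *For every trajectory $(x_n)$ of (2) there is $y\in\Omega$ with $x_n-y_n\rightharpoonup0$.*

(ii) *If (r4) also holds, then (6) has a unique solution $x^*$, and the iterates of Algorithm 3.4 satisfy $\|x_n-x_n^*\|\to0$.*

*Proof.* (i) Fix $z\in\Omega$ and put $e_n=x_n-z_n$, so that $e_{n+1}=R_ne_n$. Then $\|e_n-d\|$ is nonincreasing for $d\in K$, and (r3) gives $\sum\|e_{n+1}-e_n\|^2<\infty$. For each $i\ge0$,
$$\|R_{n+i}e_n-e_n\|\le\|e_n-e_{n+i}\|+\|e_{n+i+1}-e_n\|\to0.$$
Lemmas 3.3(b) and 2.3(b) give $e_n\rightharpoonup d\in K$. Take $y_n=z_n+d$.

(ii) By Lemma 3.3(a), problem (6) is the variational inequality on $K$ for the operator $d\mapsto\mathfrak M(V(z_n+d))$. This operator is Lipschitzian and strongly monotone, so $x^*$ exists and is unique.

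From now on take $z=x^*$ in Lemma 3.3, and write
$$v_n=Vx_n^*,\quad \bar v=\mathfrak M(v_n),\quad e_n=x_n-x_n^*,\quad a_n=\|e_n\|^2,\quad r_n=\|R_ne_n-e_n\|.$$
Then $\langle\bar v,d\rangle\ge0$ for all $d\in K$.

**Step 1.** We derive the basic estimate.

For large $n$, we have $\eta\alpha_n\le1/2$ and $I-\alpha_nV$ is $\sqrt{1-\eta\alpha_n}$-Lipschitzian. Also,
$$e_{n+1}=\big[(I-\alpha_nV)G_nx_n-(I-\alpha_nV)x_{n+1}^*\big]-\alpha_nv_{n+1}.$$
Thus $\|e_{n+1}\|\le(1-\eta\alpha_n/2)\|e_n\|+\alpha_n\sup_m\|v_m\|$, and so $\|e_n\|\le M$ for some $M$.

Using $\|a+b\|^2\le\|a\|^2+2\langle b,a+b\rangle$ and (r3), we obtain for large $n$
$$a_{n+1}\le a_n-\eta\alpha_na_n-\tfrac c2r_n^2-2\alpha_n\langle v_{n+1},e_{n+1}\rangle.\tag{7}$$
Moreover, $\|e_{n+1}-e_n\|\le r_n+O(\alpha_n)$.

**Step 2.** We show that for each $\varepsilon>0$ there is $L$ such that, for all large $n$,
$$a_n\ge\varepsilon\quad\Longrightarrow\quad a_{n+L}\le a_n-\tfrac12\eta\varepsilon L\alpha_n.\tag{8}$$

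Choose $\delta>0$ with $2\delta(1+M)<\eta\varepsilon/2$. Every sufficiently large $L$ has the following two properties for all $n$:

- $\|L^{-1}\sum_{i=1}^Lv_{n+i}-\bar v\|\le\delta$;
- if $\|d\|\le M$ and $\|R_{n+i}d-d\|\le1/L$ for $0\le i<L$, then $\langle\bar v,d\rangle\ge-\delta$.

The first is Lemma 2.2(c). If the second failed for arbitrarily large $L$, Lemma 3.3(b) would give $d\in K$ with $\langle\bar v,d\rangle\le-\delta$, which is impossible.

Fix such an $L$, and suppose (8) fails along a sequence $n\to\infty$. Summing (7) over $L$ consecutive indices gives $\sum_{i<L}r_{n+i}^2\to0$ along this sequence. Hence $e_{n+i}-e_n\to0$ for $0\le i\le L$, and $R_{n+i}e_n-e_n\to0$ for $0\le i<L$. Eventually, therefore, $\langle\bar v,e_n\rangle\ge-\delta$.

Sum (7) again and use $\alpha_{n+i}/\alpha_n\to1$. This yields
$$\frac{a_{n+L}-a_n}{L\alpha_n}\le-\eta\varepsilon+2\delta(1+M)+o(1),$$
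contradicting the failure of (8).

**Step 3.** We show that $a_n\to0$.

By (r4), $\sum_k\alpha_{kL}=\infty$. So (8) forces $a_{kL}<\varepsilon$ infinitely often. By (7), $a_{n+i}\le a_n+o(1)$ for $0\le i\le L$. Together with (8), this gives $\limsup_ka_{kL}\le\varepsilon$, and then $\limsup_na_n\le\varepsilon$. ∎

**Corollary 3.6.** *In (1), let $B_n$ be $\beta_n$-inverse-strongly monotone with $\sup_n\mu_n/(2\beta_n)<1$. Suppose that $(G_n)$ is almost periodic and has a bounded trajectory, the latter being automatic for bounded $C$. Then (1) has an almost periodic solution, and Theorem 3.5 applies.*

*Proof.* The mappings $T_{\mu_n}^{\Theta_n}$ and $I-\mu_nB_n$ satisfy the inequality in (r3) with constants $1$ and $2\beta_n/\mu_n-1$, respectively. Their composition satisfies it with half the smaller constant. ∎

For example, $(G_n)$ is almost periodic when periodic data are perturbed by adding an almost periodic sequence of vectors to the $B_n$.

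## 4. The continuous-time limit: an example in $\mathbb R^3$

**Theorem 4.1.** *There are a monotone, globally Lipschitzian $C^\infty$ mapping $A:\mathbb R^3\to\mathbb R^3$ and a $C^\infty$ almost periodic function $f:\mathbb R\to\mathbb R^3$ such that:*

(i) *every solution of $u'+Au=f(t)$ is bounded on $[0,\infty)$;*

(ii) *no solution with $|u(0)-(-4,0,0)|<1/4$ is asymptotically almost periodic.*

*Consequently, Haraux's problem has a negative answer in every real Hilbert space of dimension at least three.*

The forcing will carry a horizontal unit disc of initial values rigidly around a closed route. The disc slides to one of infinitely many thin horizontal slabs, wobbles while rising through it, and comes out slightly rotated. Routes through very thin slabs need almost the same forcing. This lets the forcing be almost periodic while the angles accumulate irregularly.

Write points as $(x,y)\in\mathbb R^2\times\mathbb R$, and put $e=(1,0)$. The symbols $\nabla$ and $D^2$ refer to $x=(x_1,x_2)$. All auxiliary functions below are $C^\infty$.

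**The background operator.** Let $\Phi(x)=h_0(|x|)$, where $h_0=0$ on $[0,8]$, $0<h_0''\le1$ on $(8,\infty)$, and $h_0''=1$ on $[9,\infty)$. Then $\Phi$ is convex, its Hessian is bounded, and $D^2\Phi\succeq c_0I$ on $\{|x|\ge9\}$ for some $c_0>0$. Set
$$A_0(x,y)=(\nabla\Phi(x),y).$$

**Horizontal profiles.** We need compactly supported functions $\psi:\mathbb R^2\to\mathbb R$ and $\varphi:\mathbb R^2\to\mathbb R^2$, and a constant $\gamma>0$, with the following properties on $\{|x|\le9\}$:

- (a) $D^2\psi\succeq0$, and $D^2\psi$ is positive definite where $|x_1|\le1$;
- (b) $D^2\varphi=0$ where $|x_1|\ge1$;
- (c) $\psi=0$ and $\varphi=0$ where $x_1\le-3$, while $\psi=\gamma x_1$ and $\varphi=x$ where $x_1\ge3$.

For $\varphi$, take $\chi(x_1)x$, with $\chi=0$ on $(-\infty,-1]$ and $\chi=1$ on $[1,\infty)$.

For $\psi$, let $\zeta$ be supported in $[-2,2]$ and positive on $[-1,1]$. For $|x_2|\le9$, the Hessian form of $\zeta(x_1)^2x_2^2$ satisfies
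$$(\zeta^2)''x_2^2\xi_1^2+8\zeta\zeta'x_2\xi_1\xi_2+2\zeta^2\xi_2^2\ \ge\ \zeta^2\xi_2^2-M_0\xi_1^2$$
for some $M_0>0$, and it vanishes for $|x_1|\ge2$. Choose $h$ with $h=0$ on $(-\infty,-3]$ and with $h''$ even, nonnegative, supported in $[-3,3]$ and at least $M_0+1$ on $[-2,2]$. Then $h(x_1)+\zeta(x_1)^2x_2^2$ has the required properties, with $\gamma=\int h''$.

Finally, multiply both functions by a compactly supported cutoff equal to $1$ on $\{|x|\le10\}$.

**Vertical profiles.** Fix disjoint nondegenerate closed intervals $J_1<J_2<J_3$ in the interior of $J=[1/4,3/4]$. Choose the following functions on $\mathbb R$.

- A function $\hat\kappa\ge1$ with $\hat\kappa'=-2,-1,0$ on $J_1,J_2,J_3$, respectively.
- Functions $g_1,g_3\ge0$ of integral $1$, supported in $J_1,J_3$. Put $g=g_1+g_3$ and $\hat\lambda(s)=\int_{-\infty}^s(g_1-g_3)$. Then $\hat\lambda\ge0$ is supported in $J$ and equals $1$ on $J_2$.
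- A curve $q:\mathbb R\to\mathbb R^2$, supported in $J_2$, that runs once counterclockwise around a unit circle through the origin.
- A nondecreasing $\sigma:\mathbb R\to[0,1]$, equal to $0$ near $(-\infty,0]$ and to $1$ near $[1,\infty)$, with $\sigma'=\hat\kappa(\sigma)$ wherever $\sigma\in J$.

The last choice is possible because a solution of $\sigma'=\hat\kappa(\sigma)$ crosses $J$ in time at most $1/2$.

**The operator in one slab.** For $0<r<1$ and $\varepsilon>0$, put $\hat s=s/r-1$ and
$$b(x,s)=\varepsilon g(\hat s)\psi(x)+\varepsilon^2\langle q(\hat s),\varphi(x)\rangle,\qquad \kappa(s)=r\hat\kappa(\hat s),\qquad \lambda(s)=\varepsilon r\hat\lambda(\hat s).$$
For $\hat s$ in $J_1,J_2,J_3$, the number $1+\kappa'$ equals $-1,0,1$, respectively. Elsewhere $b=\lambda'=0$. Hence
$$(1+\kappa')b+\lambda'\psi=0\qquad\text{everywhere}.\tag{9}$$

For fixed $r$ and small $\varepsilon$ we have $1+b_s>0$. Then
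$$X(x,s)=(x,\ s+b(x,s))$$
is a diffeomorphism of $\mathbb R^3$. It is the identity outside a compact subset of the slab $\Sigma_r=\{r<y<2r\}$, and it maps $\Sigma_r$ onto itself. Define $A_{r,\varepsilon}$ by $A_{r,\varepsilon}\circ X=(P,Q)$, where
$$P=\kappa(1+b_s)\nabla b+\lambda\nabla\psi+\nabla\Phi,\qquad Q=s-\kappa b_s.\tag{10}$$

**Lemma 4.2.** *Fix $r$. The difference $A_{r,\varepsilon}-A_0$ has compact support in $\Sigma_r$ and tends to $0$ in every $C^m$ norm as $\varepsilon\to0$. For small $\varepsilon$,*
$$\langle DA_{r,\varepsilon}(u)w,w\rangle\ge0\qquad\forall u,w\in\mathbb R^3.$$

*Proof.* The first assertion follows from
$$(A_{r,\varepsilon}-A_0)\circ X=\big(\kappa(1+b_s)\nabla b+\lambda\nabla\psi,\ -b-\kappa b_s\big),$$
since $X^{-1}-\mathrm{id}\to0$ in every $C^m$ norm.

For the second, write $u=X(x,s)$ and
$$w=DX(x,s)(\xi,\tau)=\big(\xi,\ \langle\nabla b,\xi\rangle+(1+b_s)\tau\big).$$
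Then
$$\begin{aligned}\langle DA_{r,\varepsilon}(u)w,w\rangle={}&\langle D_xP\,\xi,\xi\rangle+\langle\nabla Q,\xi\rangle\langle\nabla b,\xi\rangle\\&+\tau\big\langle P_s+Q_s\nabla b+(1+b_s)\nabla Q,\ \xi\big\rangle+(1+b_s)Q_s\tau^2.\end{aligned}$$
From (10),
$$\nabla Q=-\kappa\nabla b_s,\qquad Q_s=1-(\kappa b_s)_s,$$
$$P_s=\big(\kappa'+(\kappa b_s)_s\big)\nabla b+\kappa(1+b_s)\nabla b_s+\lambda'\nabla\psi.$$
The vector in the mixed term is therefore $(1+\kappa')\nabla b+\lambda'\nabla\psi$, which vanishes by (9). In the first line, the term $\kappa\langle\nabla b_s,\xi\rangle\langle\nabla b,\xi\rangle$ coming from $D_xP$ cancels the term containing $\nabla Q$. What remains is
$$\langle S\xi,\xi\rangle+(1+b_s)Q_s\tau^2,\qquad S=\kappa(1+b_s)D^2b+\lambda D^2\psi+D^2\Phi.$$

For small $\varepsilon$, the coefficient of $\tau^2$ is positive. It remains to check $S\succeq0$ in three cases.

- If $|x|\ge9$, then $D^2\Phi\succeq c_0I$, and the other terms are uniformly $O(\varepsilon)$.
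- If $|x|\le9$ and either $\hat s\notin J_2$ or $|x_1|\ge1$, then $D^2b=\varepsilon gD^2\psi$ by (b). All three terms are positive semidefinite by (a).
- If $|x|\le9$, $|x_1|\le1$ and $\hat s\in J_2$, then $D^2b=O(\varepsilon^2)$. By (a) and compactness, $\lambda D^2\psi=\varepsilon rD^2\psi\succeq c_1\varepsilon rI$ for a fixed $c_1>0$.

Thus $S\succeq0$ everywhere once $\varepsilon$ is small. ∎

**Lemma 4.3.** *Fix $r$ and let $\varepsilon$ be small. There are an angle $\vartheta\in(0,1)$, a point $m\in\mathbb R^2$ with $|m-5e|\le1$, and smooth curves $u_\xi:[0,1]\to\overline{\Sigma_r}$, indexed by $\xi\in\mathbb R^2$ with $|\xi|\le1$, such that:*

(i) *$\dot u_\xi+A_{r,\varepsilon}u_\xi$ does not depend on $\xi$;*

(ii) *$u_\xi=(5e+\xi,r)$ near $t=0$ and $u_\xi=(m+U\xi,2r)$ near $t=1$, where $U$ is rotation through $\vartheta$;*

(iii) *$\|u_0-(5e,0)\|_{C^1}\le M_1(r+\varepsilon)$, with $M_1$ independent of $r$ and $\varepsilon$.*

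*Proof.* **Step 1.** We define the curves.

Put $\hat p=\varepsilon\gamma g\,e+\varepsilon^2q$ and $p(s)=\hat p(\hat s)$. On the disc $|x-5e|\le2$, property (c) gives $b=\langle p,x\rangle$. There, (10) reads
$$P=\kappa(1+\langle p',x\rangle)p+\gamma\lambda e,\qquad Q=s-\kappa\langle p',x\rangle.$$

Let $\theta$ solve $\dot\theta=1+|\hat p(\sigma(\theta))|^2$ with $\theta(0)=0$, and set $s(t)=r(1+\sigma(\theta(t)))$. Since $\theta(t)\ge t$, we have $s=r$ near $0$ and $s=2r$ near $1$. Moreover,
$$\dot s=\kappa(s)(1+|p(s)|^2)\quad\text{if }\hat s\in J,\qquad p(s)=p'(s)=0\quad\text{if }\hat s\notin J.\tag{11}$$

Let $x(t)$ solve
$$\dot x=-\kappa(s)\big(1+\langle p'(s),x\rangle\big)p(s),\qquad x(0)=5e+\xi.\tag{12}$$
Because $\kappa p'=\hat\kappa\hat p'$, we have $|\dot x|=O(\varepsilon)(1+|x|)$ uniformly in $r$. For small $\varepsilon$, the point $x(t)$ therefore moves by less than $1$ and stays in the disc $|x-5e|\le2$. Define
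$$u_\xi(t)=X(x(t),s(t))=(x,y),\qquad y=s+\langle\hat p(\hat s),x\rangle.$$
The derivative of $\hat s=\sigma(\theta)$ is uniformly bounded, so (iii) follows.

**Step 2.** We prove (i).

By (12), $\dot x+P=\gamma\lambda(s)e$ and
$$\dot y=\big(\dot s-\kappa|p|^2\big)\big(1+\langle p',x\rangle\big).$$
By (11), $\dot y+Q$ equals $s+\kappa(s)$ when $\hat s\in J$, and $s+\dot s$ otherwise. None of these expressions for $\dot x+P$ and $\dot y+Q$ depends on $\xi$.

**Step 3.** We prove (ii).

Let $m$ be the final horizontal position of $u_0$, and let $d$ be the horizontal part of $u_\xi-u_0$. It is constant while $\hat s\notin J$. On $J$ we may use $\hat s$ as the variable, and (11)–(12) give
$$d'=-\frac{\langle\hat p',d\rangle}{1+|\hat p|^2}\,\hat p.\tag{13}$$
Differentiation shows that $|d|^2+\langle\hat p,d\rangle^2$ is constant.

On $J_1$ and $J_3$, the vector $\hat p$ is parallel to $e$. Both $d_2$ and $d_1\sqrt{1+|\hat p|^2}$ are then constant, so crossing either interval leaves $d$ unchanged.

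On $J_2$ we have $\hat p=\varepsilon^2q$, which vanishes at both ends. The transition matrix $U$ of (13) across $J_2$ is therefore orthogonal, and
$$U=I-\varepsilon^4\int q\,(q')^{\mathsf T}+O(\varepsilon^8)=I+\pi\varepsilon^4\begin{pmatrix}0&-1\\1&0\end{pmatrix}+O(\varepsilon^8).$$
Here we used $\int q_1q_2'=-\int q_2q_1'=\pi$. Thus $U$ is a rotation through $\vartheta=\pi\varepsilon^4+O(\varepsilon^8)\in(0,1)$. ∎

*Proof of Theorem 4.1.* **Step 1.** We construct $A$.

For $j\ge1$ let $r_j=3^{-j}$, so that the closed slabs $\overline{\Sigma_{r_j}}$ are disjoint. Choose $0<\varepsilon_j\le2^{-j}$ so small that Lemmas 4.2 and 4.3 apply and that $E_j=A_{r_j,\varepsilon_j}-A_0$ satisfies $\|E_j\|_{C^j}\le2^{-j}$. Put
$$A=A_0+\sum_{j\ge1}E_j.$$
The series converges in every $C^m$ norm, so $A$ is smooth and Lipschitzian. At each point, $DA$ equals $DA_0$ or one of the $DA_{r_j,\varepsilon_j}$. Hence $A$ is monotone.

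By (c) and (10),
$$A(x,y)=(0,y)\quad\text{if }|x|\le8\text{ and either }x_1\le-4\text{ or }(x,y)\notin\textstyle\bigcup_j\Sigma_{r_j}.\tag{14}$$

**Step 2.** We construct one round trip for each slab.

Let $\vartheta_j,m_j,U_j$ be supplied by Lemma 4.3, and put $o=(-5e,0)$. Define $c_j:[0,5]\to\mathbb R^3$ to pass through
$$o,\quad(-5e,r_j),\quad(5e,r_j),\quad(m_j,2r_j),\quad(-5e,2r_j),\quad o$$
at times $0,1,\dots,5$. On $[2,3]$ it follows the curve $u_0$ of Lemma 4.3. On the other four unit intervals it follows straight segments with time profile $\sigma$. It is constant near every integer, so it is smooth.

Set $f_j=\dot c_j+Ac_j$. This function is smooth and vanishes near $0$ and $5$.

Along the straight segments, (14) applies on the whole horizontal unit disc centred at $c_j(t)$. Thus the equation $\dot u+Au=f_j$ translates that disc with its centre. On $[2,3]$, Lemma 4.3 applies. Consequently, for $|\xi|\le1$,
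$$u(0)=o+(\xi,0)\quad\Longrightarrow\quad u(5)=o+(U_j\xi,0).\tag{15}$$

Define $c_\infty$ and $f_\infty$ in the same way with $r_\infty=0$ and $m_\infty=5e$, letting the centre rest during $[2,3]$. By (14), statement (15) holds with $U_\infty=I$ and $\vartheta_\infty=0$. Lemma 4.3(iii) gives $c_j\to c_\infty$ in $C^1$. Hence
$$f_j\to f_\infty\quad\text{uniformly on }[0,5].\tag{16}$$

**Step 3.** We construct $f$ and prove (i).

Put $j(i)=\infty$ for even $i\ge0$ and for $i=\infty$. Along the odd integers, let $j(i)$ run through $1,2,3,\dots$, repeating the value $j$ exactly $\lceil1/\vartheta_j\rceil$ times. With $a_i=\vartheta_{j(i)}$, we have
$$j(i)\to\infty,\qquad 0\le a_i<1,\qquad a_{2i}=0,\qquad \sum_ia_{2i+1}=\infty.$$

Let $\nu(k)$ be the exponent of $2$ in the integer $k$, with $\nu(0)=\infty$. Define the smooth function
$$f(t)=f_{j(\nu(k))}\big(t-5(k-1)\big)\qquad\text{for }5(k-1)\le t\le5k,\ k\in\mathbb Z.$$
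Replacing the pieces with $2^l\mid k$ by $f_\infty$ gives a continuous function of period $5\cdot2^l$. By (16), these functions converge uniformly to $f$ as $l\to\infty$. So $f$ is almost periodic.

The corresponding concatenation of the curves $c_j$ is a bounded solution. Assertion (i) now follows from (5).

**Step 4.** We compute the accumulated angles.

Identify $\mathbb R^2$ with $\mathbb C$. Let $u$ be the solution starting at $o+(e,0)=(-4,0,0)$. By (15),
$$u(5n)=o+(\exp(\mathrm i\omega_n),0),\qquad \omega_n=\sum_{k=1}^na_{\nu(k)}.$$

If $2^{i+1}\mid m$ and $1\le k\le2^i$, then $\nu(m+k)=\nu(k)$. So if $n$ is a sum of distinct powers $2^i$, then $\omega_n$ is the sum of the corresponding $\omega_{2^i}$. Also,
$$\omega_{2^{i+1}}=2\omega_{2^i}+a_{i+1}-a_i.$$
For $n_l=1+4+\dots+4^{l-1}$ it follows that
$$\omega_{2n_l}-2\omega_{n_l}=\sum_{i<l}a_{2i+1}\longrightarrow\infty.\tag{17}$$

**Step 5.** We prove (ii).

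Let $v$ be a solution with $|v(0)-u(0)|<1/4$. By (5), $|v(t)-u(t)|<1/4$ for all $t\ge0$.

Suppose $v$ is asymptotically almost periodic. By Lemma 2.2(a), its translates $v(5n+\cdot)$, $n\ge0$, are totally bounded in the supremum norm on $[0,\infty)$. So there is $N$ such that every $n\ge0$ admits $0\le m\le N$ with
$$|v(5(n+k))-v(5(m+k))|\le\tfrac12\qquad\forall k\ge0.$$
It follows that $|\exp(\mathrm i\omega_{n+k})-\exp(\mathrm i\omega_{m+k})|\le1$. Thus $\omega_{n+k}-\omega_{m+k}$ always lies within $\pi/3$ of $2\pi\mathbb Z$.

This difference changes by less than $1$ when $k$ increases by one, so the nearest multiple of $2\pi$ never changes. Therefore
$$|(\omega_{n+k}-\omega_n)-(\omega_{m+k}-\omega_m)|\le2\pi/3.$$
Both $\omega_{m+k}-\omega_k$ and $\omega_m$ belong to $[0,N]$. Hence
$$|\omega_{n+k}-\omega_n-\omega_k|\le N+2\pi/3\qquad\forall n,k\ge0.$$
Taking $n=k=n_l$ contradicts (17).

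Finally, on $H=\mathbb R^3\oplus H'$ use the operator $A\oplus I$ and the forcing $(f,0)$. This operator is continuous and monotone, hence maximal monotone. The solution $(u,0)$ has precompact range and is not asymptotically almost periodic. ∎

The example separates system (1) from its continuous-time limit.

**Corollary 4.4.** *For the pair $(A,f)$ constructed in $\mathbb R^3$ and every $\mu>0$, all trajectories of*
$$x_{n+1}+\mu Ax_{n+1}=x_n+\mu f(n\mu)$$
*are asymptotically almost periodic.*

*Proof.* Since $A-A_0$ is bounded, there is $R>0$ with $\langle Au,u\rangle\ge|u|\sup|f|$ whenever $|u|\ge R$. Taking the inner product of the recursion with $x_{n+1}$ gives $|x_{n+1}|\le\max\{|x_n|,R\}$.

The mappings $G_n=(I+\mu A)^{-1}(\,\cdot+\mu f(n\mu))$ are firmly nonexpansive, and they form an almost periodic sequence by Lemma 2.2(a). Theorem 3.5(i) applies, and weak convergence in $\mathbb R^3$ is strong. ∎

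**Remark 4.5.** The forcing in Theorem 4.1 is a uniform limit of periodic functions. We make no claim about Haraux's question restricted to quasi-periodic forcing. Theorem 3.5 treats the system constraint alone, without the additional pseudomonotone and asymptotically nonexpansive constraints of [6].
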